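# Shortest path with acceleration constraints: a fully polynomial approximation scheme in near-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract** The Bounded Acceleration Shortest Path problem (BASP) asks for a minimum-time motion between two nodes of a directed graph whose arcs carry speed and acceleration limits. Ardizzoni, Consolini, Laurini and Locatelli proved that it is NP-hard and gave a $(1+\epsilon)$-approximation algorithm with pseudo-polynomial running time. We give a deterministic fully polynomial approximation scheme. For $n$ nodes, $m$ arcs and positive integer data at most $U$, it runs in time $m\,\epsilon^{-5}\log^{O(1)}(nU/\epsilon)$. The graph may contain cycles. Every nearly optimal path may then be exponentially long, so the path is returned in compressed form. We also consider the case, left open by the same authors, in which all arcs share their acceleration and deceleration bounds. We solve it exactly with $O(m^3)$ real operations, including square roots, and within a factor $1+\epsilon$ with $m^3\log^{O(1)}(nU/\epsilon)$ bit operations.

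**Keywords** Shortest path · Speed planning · Approximation schemes · Near-linear time

## 1 Introduction

Let $G=(V,A)$ be a directed graph with $n$ nodes and $m$ arcs, and let $o\neq d$ be an origin and a destination. If each arc has a fixed nonnegative traveling time, Dijkstra's algorithm finds a fastest path from $o$ to $d$ in near-linear time. Many variants of this problem are NP-hard, and for them one asks how quickly a nearly optimal path can be found.

A classical variant is the restricted shortest path problem, in which the path must respect a budget on a second additive weight. Fully polynomial time approximation schemes (FPTAS) were given by Hassin [11] and by Lorenz and Raz [13]. Recently, Ashvinkumar [3] obtained near-linear time, with a factor $\epsilon^{-9}$, when the budget may be exceeded by a factor $1+\epsilon$. In other variants, the time spent on an arc depends on the state of the vehicle. For instance, Fu and Dessouky [7] prove that a train routing problem of this kind is NP-hard and propose a heuristic.

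The Bounded Acceleration Shortest Path problem (BASP) was introduced by Ardizzoni, Consolini, Laurini and Locatelli for the routing of vehicles in automated warehouses. Here the state is the speed, and each arc bounds the speed, the acceleration and the deceleration. The exact algorithm in [1] is exponential in the number of nodes that an acceleration and braking maneuver can span. In [2], BASP is shown to be NP-hard, and Theorem 5.1 of that paper gives a $(1+\epsilon)$-approximation in time

$$O\left(\Big(\frac{\bar W}{C\epsilon}\Big)^2m+\frac{\bar Wn}{C\epsilon}\log\frac{\bar Wn}{C\epsilon}\right).$$

Here $\bar W$ is the largest squared speed limit, and $1/C$ grows polynomially with the numerical values of the data. The bound is therefore exponential in the encoding length. Even for data bounded by a constant it can be of order $mn^4/\epsilon^2$, since $1/C$ is quadratic in the distance from $o$ to $d$. We know of no better guarantee for BASP.

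We prove two results for positive integer data at most $U$. Throughout, $\tilde O$ hides factors polynomial in $\log(nU/\epsilon)$.

- On any directed graph, BASP can be approximated within $1+\epsilon$ in deterministic time $\tilde O(m/\epsilon^5)$, with the path given in compressed form (Theorem 4.1). All limits are respected exactly. Thus BASP has an FPTAS, whose dependence on the size of the graph is optimal up to logarithmic factors. The exponent of $1/\epsilon$ is larger than in [2].
- If the acceleration and deceleration bounds are uniform, BASP can be solved exactly with $O(m^3)$ real operations, including square roots, and within $1+\epsilon$ with $\tilde O(m^3)$ bit operations (Theorem 4.2). The complexity of this case is posed as an open question in [2, Remark 4.1].

The algorithms for restricted shortest paths do not apply directly. Speed repeatedly rises and falls along a path, a larger speed is not always preferable, and it can pay to repeat a cycle exponentially many times. We do use several known ideas. Tracking a slowed-down optimal trajectory goes back to kinodynamic planning [6]. Pricing a resource by a Lagrange multiplier is standard for constrained paths [10], and so are exponential penalties in approximation algorithms [14]; one also appears in the path retrieval of [3]. Directed low-diameter decompositions were combined with node potentials in [4]. Our decomposition is a variant of the path covers of Haeupler, Jiang and Saranurak [9] and of the padded decompositions of Li [12]. We use the negative-weight shortest path algorithm of [9] as a subroutine.

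Section 2 defines the problem and Sect. 3 recalls the optimal speed profiles. Section 4 presents and analyzes the approximation scheme, and Sect. 4.4 treats uniform bounds. The decomposition lemma is proved in the Appendix.

## 2 Problem description and motivation

Each arc $e\in A$ has

- a length $\ell_e$;
- a maximum squared speed $w_e^{\max}$;
- a maximum acceleration $a_e$ and a maximum deceleration $b_e$ (denoted by $a^{\max}_e$ and $-a_e^{\min}$ in [2]).

All these data belong to $\{1,\dots,U\}$. Positive rational data reduce to this case: multiplying lengths and accelerations by a common denominator $Q$, and squared speeds by $Q^2$, preserves traveling times and keeps $\log U$ polynomial in the input size. We assume that $d$ is reachable from $o$ and that no node is isolated.

Paths may repeat nodes and arcs. A *profile* on a path is a continuous, piecewise linear function $w(s)\ge0$, the squared speed at position $s$, which satisfies

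$$w(s)\le w_e^{\max},\qquad -2b_e\le w'(s)\le 2a_e$$

along each arc $e$. Its traveling time is $\int ds/\sqrt{w(s)}$. Let $T(P)$ be the least traveling time of a profile on $P$ that vanishes at both ends. BASP asks for a path from $o$ to $d$ attaining $T^*=\min_P T(P)$.

**Remark 2.1** A polynomial algorithm cannot always list its path arc by arc. Let $K$ be even, and let all squared speed limits be $K^2$. Take a cycle $o\to v\to o$ whose arcs have $\ell_e=a_e=b_e=1$, and an arc $(o,d)$ with $\ell_e=K^2$, $a_e=K^{-2}$, $b_e=1$. Accelerating along $K^2/2$ arcs of the cycle shows that $T^*\le 5K/2$. A path with $k$ cycle arcs needs time at least $K^2/\sqrt{2k+2}$. Hence every 2-approximate path has $k\ge K^2/50-1$, although the input has $O(\log K)$ bits.

## 3 Minimum traveling time along arcs and paths

We recall some facts from [2, Sect. 3] and [5]. A profile on an arc $e$ with boundary values $w,z\ge 0$ exists if and only if

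$$w,z\le w_e^{\max},\qquad -2b_e\ell_e\le z-w\le 2a_e\ell_e. \tag{1}$$

In this case the pointwise largest one is

$$s\mapsto\min\{w_e^{\max},\ w+2a_es,\ z+2b_e(\ell_e-s)\}. \tag{2}$$

Its traveling time $c_e(w,z)$ is finite and has a closed form involving arithmetic operations and square roots. We set $c_e(w,z)=+\infty$ if (1) fails. Similarly, every path $P$ has a pointwise largest profile $W$ vanishing at both ends. It attains $T(P)$ and has the form (2) on each arc.

**Remark 3.1** On a path of total length $\ell$, the function $\min\{1,2s,2(\ell-s)\}$ is a profile with traveling time $\ell+1$. Therefore $1\le W\le U$ at all intermediate nodes, and $T^*\le nU$. Every profile spends time at least $1/U$ on each arc, so an optimal path exists.

## 4 Approximation algorithm

As in [2], we run Dijkstra's algorithm on pairs formed by a node and a discretized squared speed. Our grid is so coarse that rounding after every arc could erase the whole speed gain of a long sequence of short arcs. We therefore add searches that cross many arcs and round only once. Each search compares partial paths by a fixed exchange rate between time and speed. The analysis shows that, among few exchange rates, there is always one for which the errors do not accumulate.

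### 4.1 States and layers

Given $\epsilon\in(0,1)$, let $\delta$ be the largest power of two not exceeding $\epsilon/1024$. Let $\kappa$ be the smallest power of two that is at least $\delta^{-1}\lceil\log_2(2nU^2/\delta)\rceil$, and set

$$\eta=\delta/\kappa\le\delta^2,\qquad \psi=\delta/U.$$

For a power of two $\zeta<1$, define the grid

$$\mathcal F(\zeta)=\{2^i(1+j\zeta)\mid i,j\in\mathbb Z,\ 0\le j<1/\zeta\}.$$

Consecutive points have ratio at most $1+\zeta$, and the grids are nested. We use a fine and a coarse set of squared speeds,

$$\Omega=\{0\}\cup\big(\mathcal F(\delta\eta)\cap[\tfrac18,4U]\big),\qquad \Omega_0=\{0\}\cup\big(\mathcal F(1/\kappa)\cap[\tfrac18,4U]\big)\subseteq\Omega .$$

Their sizes are $\tilde O(\epsilon^{-3})$ and $\tilde O(\epsilon^{-1})$. A *state* is a pair $(v,w)\in V\times\Omega$.

Consider a state $(v,w)$ and an arc $e=(v,v')$ with $w\le w_e^{\max}$. The set $J_e(w)=\{z\in\Omega\mid c_e(w,z)<\infty\}$ is the intersection of $\Omega$ with an interval containing $w$. For each $\bar z\in\Omega_0$ we create a *move* from $(v,w)$ to $(v',z)$, where $z$ is the point of $J_e(w)$ closest to $\bar z$. Its cost is $c_e(w,z)$, rounded up to a dyadic rational within a factor $1+\delta$.

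A *layer* is a triple $(u,\sigma,\tau)$ with

$$u\in\mathcal F(\eta)\cap[\tfrac18,4U],\qquad \sigma\in\{+1,-1\},\qquad \tau\in\mathcal F(\delta)\cap[\delta\psi/2,\,2nU].$$

There are $\tilde O(\epsilon^{-3})$ layers. A layer describes acceleration ($\sigma=+1$) or braking ($\sigma=-1$) at squared speeds close to $u$. Within a layer we use the following notation.

- We set $h=\eta u$ and $\lambda=\tau/h$. The number $\lambda$ is the exchange rate.
- The *height* of a squared speed $w$ is $\sigma(w-u)$. A state *belongs* to the layer if its height lies in $[0,h]$. Each state belongs to $\tilde O(1/\epsilon)$ layers.
- The *time* $t_e$ of an arc is $\ell_e/\sqrt{u-2h}$, rounded up to a dyadic rational within a factor $1+\delta$.
- The *gain* $g_e$ of an arc is $2a_e\ell_e$ if $\sigma=+1$, and $2b_e\ell_e$ otherwise.
- $H$ is the graph on $V$ formed by the arcs with $w_e^{\max}\ge u+2h$.

The time and gain of a path of $H$ are the sums over its arcs. The next lemma is proved in the Appendix.

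**Lemma 4.1** *For each layer, one can compute in time $\tilde O(m/\epsilon)$ a sequence $C_1,C_2,\dots$ of subsets of $V$, called clusters, with the following properties.*

1. *$\sum_i\sum_{v\in C_i}(1+\deg_H v)=\tilde O(m/\epsilon)$.*
2. *From any node of a cluster to any other there is a path of $H$ with time at most $\delta\tau$, which can be read from two stored trees.*
3. *For every path $v_0,e_1,\dots,e_q,v_q$ of $H$ with $q\ge0$ and time at most $\tau$, there are indices $i_0\le\dots\le i_q$ with $v_j\in C_{i_j}$, and with $i_{j-1}=i_j$ only if $t_{e_j}\le\delta\tau$.*

An *inner arc* of $C_i$ is an arc of $H$ with both ends in $C_i$ and $t_e\le\delta\tau$. We give it the weight $t_e-\lambda g_e$.

By [9, Theorem 1.1], in a digraph with $n$ nodes, $m$ arcs and integer weights in $[-M,M]$, one can deterministically find either all distances from a source or a negative cycle in time $O(m\log^8n\log(nM))$. We apply this to the inner arcs of each cluster, after clearing denominators and adding a source joined to all nodes by arcs of weight zero. If we obtain a negative cycle, we store it, call $C_i$ *negative*, and set $\pi_i\equiv0$. Otherwise the distances $\pi_i$ satisfy

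$$t_e-\lambda g_e+\pi_i(v)-\pi_i(v')\ge0\quad\text{for every inner arc } e=(v,v'). \tag{3}$$

**Lemma 4.2** *If $v$ belongs to a negative cluster and $g\ge0$, then $H$ contains a path from $v$ to $v$ with gain at least $g$ and time at most $\lambda g+3\delta\tau$.*

*Proof* We use the usual cyclic shift argument. Start the stored cycle at a node where the partial sum of its weights is largest. Then every initial portion of the indefinitely repeated cycle has nonpositive weight. Go from $v$ to this node, follow the cycle until the gain collected on it first reaches $g$, and return to $v$. The portion on the cycle, without its last arc, has time at most $\lambda g$. The last arc and the two connections each have time at most $\delta\tau$. □

### 4.2 The algorithm and its complexity

We keep an estimate $\hat T(v,w)$ for every state. Initially $\hat T(o,0)=0$ and all other estimates are infinite. A *batch* consists of a layer, a time $\theta$ that is a multiple of $\delta\tau$, and a nonempty set of states, called its sources. A priority queue holds the unprocessed states with finite estimate, ordered by $\hat T$, together with the unprocessed batches, ordered by $\theta$. We extract the minimum until the queue is empty.

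**Processing a state.** We relax all moves leaving $(v,w)$. For every layer to which the state belongs, we make it a source of the batch whose time is the smallest multiple of $\delta\tau$ strictly greater than $\hat T(v,w)$. The batch is created if necessary.

**Processing a batch.** A *label* is a triple $(v,t,y)$ formed by a node, a time and a height. Its *key* is $t-\lambda y$. A *copy* of $v$ is a pair $(i,v)$ with $v\in C_i$, and copies are ordered by $i$. Labels are offered to copies, and each copy is *settled* at most once per batch.

A node is *closed* if one of its copies was settled in a batch of the same layer with time less than $\theta-4\tau$. An offer is ignored if its node is closed, its height exceeds $2h$, or its key exceeds $\theta+\tau$. Otherwise it is accepted.

For each source $(v,w)$, of height $y_0$, we offer $(v,\theta,y_0)$ to the first copy of $v$. Then, as long as some unsettled copy $(i,v)$ has an accepted offer, we choose the copy and offer $(v,t,y)$ for which $(i,\ t-\lambda y-\pi_i(v))$ is lexicographically smallest. We settle the copy with this label and do the following.

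1. *Report* $(v,t,y)$. If $C_i$ is negative, also report $(v,\ t+\lambda(2h-y)+3\delta\tau,\ 2h)$.
2. Offer $(v,t,y)$ to the next copy of $v$, if there is one.
3. For each arc $e=(v,v')$ of $H$, offer $(v',t+t_e,y+g_e)$ to the first copy of $v'$ with index greater than $i$, if there is one. If $C_i$ is not negative and $e$ is one of its inner arcs, also offer this label to $(i,v')$.

When $(v,t,y)$ is reported, let $w'$ be the point of $\mathcal F(\delta\eta)$ with the largest height $y'\le y$. We call $y'$ the *rounded height*. Since $u\in\mathcal F(\delta\eta)$ and $\delta\eta(u+2h)\le2\delta h$,

$$\max\{0,\,y-2\delta h\}\le y'\le y\le2h. \tag{4}$$

If $w'\in\Omega$, we replace $\hat T(v,w')$ with $\min\{\hat T(v,w'),t\}$. This completes the algorithm.

All labels of a batch have time at least $\theta$, so the priorities extracted from the main queue never decrease. Hence each state is processed at most once, with its final estimate, and each batch is processed once, after receiving all its sources. Within a batch, (3) gives the usual property of Dijkstra's algorithm: *the key with which a copy is settled is at most the key of every offer it accepts*, including later ones. From now on, $\hat T$ denotes the final estimates.

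**Proposition 4.1** *The algorithm takes $\tilde O(m/\epsilon^5)$ bit operations.*

*Proof* There are $O(m|\Omega||\Omega_0|)=\tilde O(m/\epsilon^4)$ moves, and $\tilde O(n/\epsilon^4)$ sources over all batches.

Fix a layer. Its clusters, potentials and cycles take time $\tilde O(m/\epsilon)$. If a copy of $v$ is first settled in the batch of time $\theta_v$, then copies of $v$ are settled only in batches with time in $[\theta_v,\theta_v+4\tau]$. There are at most $4/\delta+1$ of these. Settling a copy of $v$ creates $O(1+\deg_Hv)$ offers and reports. With a priority queue of accepted offers and sorted lists of copies, each costs $\tilde O(1)$, and copies without offers are never visited. By Lemma 4.1, the layer costs $\tilde O(m/\epsilon^2)$ apart from its sources. Summing over the $\tilde O(\epsilon^{-3})$ layers gives the bound.

All numbers can be kept as rationals with $O(\log(nU/\epsilon))$ bits. Denominators do not accumulate across layers, because every batch restarts from the dyadic time $\theta$. □

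**Proposition 4.2** *If $\hat T(v,w)<\infty$, there are a path from $o$ to $v$ and a profile on it from $0$ to $w$ with traveling time at most $\hat T(v,w)$.*

*Proof* We show that every update preserves this property. This is clear for moves.

Let $(v,t,y)$ be reported in a batch of time $\theta$. By construction and Lemma 4.2, there are a source $(v_0,w_0)$ of height $y_0\le y$ and a path of $H$ from $v_0$ to $v$ with time at most $t-\theta$ and gain at least $y-y_0$. Since $w_0$ lies on the fine grid, the rounded height satisfies $y_0\le y'\le y$.

Along this path, increase the height at the maximum rate until it equals $y'$, and then keep it constant. The squared speed stays in $[u-2h,u+2h]$. So this is a profile, and it spends at most $t_e$ on each arc $e$. Appending it to the profile for $(v_0,w_0)$, whose traveling time is less than $\theta$, proves the claim. □

**Remark 4.1** With each state and label we store a pointer to the object from which it was derived. Pointers lead to objects fixed earlier, so the chain ending at $(d,0)$ visits each object at most once. Each link stands for at most one arc or for one path from Lemma 4.2. This chain, with the stored trees and cycles, is the *compressed form* of the path. Once the chain is traced, the arcs can be listed in time $\tilde O(1)$ each. The path can also be written in polynomial time as a list of arcs and of cycles with repetition counts.

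### 4.3 Error estimate

We first show that a batch can follow any path of small time, until either the path ends or useful progress has been made.

**Lemma 4.3** *Let $(v_0,w)$ belong to a layer, with height $y_0$ and $\hat T(v_0,w)<\infty$. Let $v_0,e_1,\dots,e_q,v_q$ be a path of $H$ with time at most $\tau$, and let $D_j$ and $\Gamma_j$ be the time and gain of its first $j$ arcs. Then there are $j\in\{0,\dots,q\}$, $\chi\in\{0,1\}$, and a label reported in this layer with node $v_j$, time $t$ and rounded height $y'$, such that*

$$t\le \hat T(v_0,w)+D_j+\lambda(y'-y_0-\Gamma_j)+(6\delta-\chi)\tau, \tag{5}$$

*and at least one of the following holds:* (a) *$\chi=1$;* (b) *$j=q$;* (c) *$j<q$ and $y'+g_{e_{j+1}}\ge 3h/2$.*

*Proof* The state is a source of a batch with time $\theta\le\hat T(v_0,w)+\delta\tau$. Put

$$k_j=\theta+D_j-\lambda(y_0+\Gamma_j)\le\theta+\tau .$$

By (4), inequality (5) holds for any reported label at $v_j$ with key at most $k_j+(3\delta-\chi)\tau$.

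Take indices $i_0\le\dots\le i_q$ from Lemma 4.1. We advance along the path with the following invariant: a label of height at most $2h$ and key at most $k_j$ is offered to a copy of $v_j$ with index at most $i_j$. For $j=0$, this is the label of the source.

Suppose that $v_j$ is closed. The offered label has time at least $\theta$ and height at most $2h$, so $k_j\ge\theta-2\tau$. A batch with time $\theta'<\theta-4\tau$ reported a label at $v_j$ with key at most $\theta'+\tau<k_j-\tau$. This gives (a).

Otherwise the offer is accepted. By step 2, the copy $(i_j,v_j)$ is settled with a label of key at most $k_j$. Let $y$ be its height. We stop with $\chi=0$ in two cases.

- If $C_{i_j}$ is negative, the second label reported in step 1 has key at most $k_j+3\delta\tau$ and height $2h$. It satisfies (b) or (c).
- If $j=q$ or $y+g_{e_{j+1}}>2h$, the settled label itself satisfies (b) or, by (4), (c).

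In the remaining case, step 3 establishes the invariant for $j+1$, because $e_{j+1}$ is an inner arc of $C_{i_j}$ whenever $i_{j+1}=i_j$. □

Now let $o=v_0,e_1,\dots,e_N,v_N=d$ be an optimal path, with optimal profile $W$. We compare the algorithm with the slower profile

$$r=W/\rho,\qquad \rho=1+128\delta .$$

Let $r_j$ be its value at $v_j$ and $S_j$ the time at which it reaches $v_j$. By Remark 3.1, $r_j\in[1/2,U]$ for $0<j<N$, and

$$\psi\le\delta(S_{j+1}-S_j),\qquad (1+81\delta)S_N=(1+81\delta)\sqrt\rho\,T^*\le(1+\epsilon)T^*\le2nU. \tag{6}$$

The next lemma describes a single move along this path.

**Lemma 4.4** *Let $0\le j<N$ and $e=e_{j+1}$. Suppose that $w'\in\Omega$ and $\mu>0$ satisfy*

$$\exp(-2\delta)r_j\le w'\le\exp(2\delta)r_j,\qquad |\ln\mu|\le\tfrac32\delta,\qquad -2b_e\ell_e\le\mu r_{j+1}-w'\le2a_e\ell_e .$$

*Then there is a move from $(v_j,w')$ to a state $(v_{j+1},z)$ with cost at most $(1+3\delta)(S_{j+1}-S_j)$, such that $z=0$ if $j+1=N$, and otherwise*

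$$|\ln(z/r_{j+1})|\le\max\{1/\kappa,\ |\ln\mu|+\delta\eta\}. \tag{7}$$

*Proof* Since $\exp(2\delta)\le\rho$, the pair $(w',\mu r_{j+1})$ satisfies (1). If $j+1=N$, the target $\bar z=0$ gives $z=0$. Otherwise, round $\mu r_{j+1}$ to the fine grid in the direction of $w'$. This gives a point $z^\circ\in J_e(w')$. Let $\bar z$ be the largest point of $\Omega_0$ not exceeding $r_{j+1}$. The point $z$ of $J_e(w')$ closest to $\bar z$ lies between $\bar z$ and $z^\circ$, which proves (7).

In both cases $z\ge\exp(-2\delta)r_{j+1}$. So the profile (2) from $w'$ to $z$ is at least $\exp(-2\delta)r$ along $e$, and the cost is at most $(1+\delta)\exp(\delta)(S_{j+1}-S_j)$. □

We charge a deviation from $r$ by the penalty

$$\Psi(w,r_p)=\psi\exp\big(\kappa\,|\ln(w/r_p)|\big).$$

For $0<p<N$ and $w\in\Omega\setminus\{0\}$, we call $(p,w)$ *good* if

$$\hat T(v_p,w)+\Psi(w,r_p)\le(1+81\delta)S_p .$$

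Thus a deviation in speed is allowed only when enough time has been saved to pay for it. The following lemma is the main step.

**Lemma 4.5** *If $(p,w)$ is good, then either some pair $(p',z)$ with $p<p'<N$ is good, or $\hat T(d,0)\le(1+81\delta)S_N$.*

*Proof* Write $\Psi=\Psi(w,r_p)$ and $\gamma=|\ln(w/r_p)|$. By (6), $\psi\le\Psi\le2nU$. The choice of $\kappa$ then gives $\gamma\le\delta$.

*Choice of the layer.* Let $\sigma=+1$ if $w\le r_p$, and $\sigma=-1$ otherwise. Round $w$ to $u\in\mathcal F(\eta)$, downward in the first case and upward in the second. Then the height $y_0$ of $w$ lies in $[0,h]$. Since $(1+50\delta)/(1+48\delta)\ge1+\delta$, there is $\tau\in\mathcal F(\delta)$ with

$$\delta\Psi=(1+\alpha)\tau,\qquad 48\delta\le\alpha\le50\delta. \tag{8}$$

The triple $(u,\sigma,\tau)$ is a layer to which $(v_p,w)$ belongs. As $\gamma\le\delta$ and $\eta\le\delta^2$,

$$\text{every number within } 3h \text{ of } w \text{ or of } r_p \text{ lies in } [(1-1.1\delta)u,\ (1+1.1\delta)u]. \tag{9}$$

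*Following the optimal path.* For $i>p$, call $e_i$ *short* if $g_{e_i}\le2h$ and both $r_{i-1}$ and $r_i$ are within $h$ of $r_p$. A short arc belongs to $H$, because its squared speed limit is at least $\rho r_i\ge u+2h$. Along it we have $r\le\max\{r_{i-1},r_i\}+g_{e_i}\le r_p+3h$. Hence, by (9),

$$t_{e_i}\le(1+3\delta)(S_i-S_{i-1})\quad\text{if } e_i\text{ is short}. \tag{10}$$

Let $q\ge p$ be the largest index such that $e_{p+1},\dots,e_q$ are short and have total time at most $\tau$. Since $r_N=0$, we have $q<N$.

Apply Lemma 4.3 to this subpath. We obtain an index $j\in\{p,\dots,q\}$, a value $\chi$, and a rounded height $y'$. Let $D$ and $\Gamma$ be the time and gain of $e_{p+1},\dots,e_j$. By (9), $w'=u+\sigma y'$ belongs to $\Omega$, so (5) bounds $\hat T(v_j,w')$.

*The next arc.* Let $e=e_{j+1}$. For $\phi\in[0,1]$, define

$$\tilde w(\phi)=w'+\sigma\phi g_e,\qquad \tilde r(\phi)=r_j+\phi(r_{j+1}-r_j),$$

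$$x(\phi)=\sigma(\tilde w(\phi)-w)/h,\qquad \xi(\phi)=\sigma(\tilde r(\phi)-r_p)/h .$$

We have $-1\le x(0)\le2$ and $|\xi(0)|\le1$. Fix the least $\phi\in[0,1]$ such that

$$x(\phi)\ge1/2\quad\text{or}\quad|\xi(\phi)|\ge1, \tag{11}$$

and take $\phi=0$ if there is none. We now drop the argument $\phi$. By continuity, $-1\le x\le2$ and $|\xi|\le1$.

Put $\tilde\Gamma=\Gamma+\phi g_e$. Since $\rho r$ is a profile, $\rho\sigma(r_i-r_{i-1})\le g_{e_i}$ for all $i$. Therefore

$$\tilde\Gamma/h\ge\max\{0,\rho\xi\}. \tag{12}$$

Moreover $y'-y_0-\Gamma=hx-\tilde\Gamma$, so (5) becomes

$$\hat T(v_j,w')\le\hat T(v_p,w)+D+\tau\big(x-\tilde\Gamma/h+6\delta-\chi\big). \tag{13}$$

Let $\mu=\tilde w/\tilde r$. The mean value theorem and (9) give

$$\big|-\sigma\ln\mu-\gamma-\eta(\xi-x)\big|\le2\delta\eta(|\xi|+|x|)\le6\delta\eta. \tag{14}$$

In particular $|\ln\mu|\le\delta+4\eta\le\frac32\delta$. The same argument at $\phi=0$ gives $|\ln(w'/r_j)|\le\frac32\delta$. Furthermore,

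$$\mu r_{j+1}-w'=\phi\,\sigma g_e+(1-\phi)\,\mu(r_{j+1}-r_j).$$

Since $\mu\le\rho$, this is a convex combination of two numbers in $[-2b_e\ell_e,2a_e\ell_e]$. So Lemma 4.4 gives a move from $(v_j,w')$ to a state $(v_{j+1},z)$.

*The new penalty.* Let $\Psi'=\Psi(z,r_{j+1})$ if $j+1<N$, and $\Psi'=0$ otherwise. By (14),

$$|\ln\mu|\le\max\{4\eta,\ \gamma+\eta(\xi-x)+6\delta\eta\}.$$

Using (7), $\kappa\eta=\delta$, and $\exp(s)\le1+s+s^2$ for $|s|\le1$, we obtain

$$\Psi'\le3\psi+\Psi\exp\big(\delta(\xi-x)+7\delta^2\big)\le3\psi+\Psi+\delta\Psi(\xi-x+17\delta). \tag{15}$$

*The balance.* Add (13), (15) and the cost of the move. Bounding $D$ by (10) and $\psi$ by (6), and substituting (8), we get

$$\hat T(v_{j+1},z)+\Psi'\le\hat T(v_p,w)+\Psi+(1+6\delta)(S_{j+1}-S_p)+\tau E,$$

where, by (12),

$$\begin{aligned}E&=(1+\alpha)\xi-\tilde\Gamma/h-\alpha x+6\delta+17\delta(1+\alpha)-\chi\\ &\le 24\delta-\alpha x-78\delta|\xi|-\chi .\end{aligned}$$

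If $x\ge1/2$, then $E\le0$ because $\alpha\ge48\delta$. In all cases $24\delta-\alpha x\le74\delta$, so we also have $E\le0$ if $|\xi|=1$ or $\chi=1$.

It remains to consider the case in which $\chi=0$ and (11) fails on all of $[0,1]$. Failure at $1$ gives $y'+g_e<y_0+h/2\le3h/2$ and $|r_{j+1}-r_p|<h$. Thus $e$ is short, and alternatives (a) and (c) of Lemma 4.3 are excluded. Hence $j=q$. The maximality of $q$ and (10) give

$$\tau<D+t_e\le(1+3\delta)(S_{j+1}-S_p).$$

In every case, therefore, $\tau E\le75\delta(S_{j+1}-S_p)$. Since $(p,w)$ is good, it follows that $\hat T(v_{j+1},z)+\Psi'\le(1+81\delta)S_{j+1}$, which is the claim. □

**Proposition 4.3** *The final estimates satisfy $\hat T(d,0)\le(1+\epsilon)T^*$.*

*Proof* Apply Lemma 4.4 with $j=0$, $w'=0$ and $\mu=1$. If $N=1$, we are done by (6). Otherwise we obtain $z$ with $\hat T(v_1,z)\le(1+3\delta)S_1$ and $\Psi(z,r_1)\le3\psi\le3\delta S_1$. So $(1,z)$ is good. Repeated application of Lemma 4.5, followed by (6), proves the bound. □

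We can now state the main result.

**Theorem 4.1** *Given a BASP instance with data in $\{1,\dots,U\}$ and $\epsilon\in(0,1)$, one can deterministically compute, with $m\,\epsilon^{-5}\log^{O(1)}(nU/\epsilon)$ bit operations, a number $\hat T$ and a path $P$ from $o$ to $d$, in compressed form, such that*

$$T^*\le T(P)\le\hat T\le(1+\epsilon)T^*.$$

*In particular, BASP with positive rational data admits an FPTAS with compressed output.*

*Proof* Take $\hat T=\hat T(d,0)$ and combine Propositions 4.1–4.3 with Remark 4.1. Rational data are scaled as in Sect. 2. □

### 4.4 The case of uniform acceleration bounds

Assume now that $a_e=a$ and $b_e=b$ for all arcs. In [2, Proposition 5.4] it is observed that a detour around a cycle then costs more time than the resulting change of speed can save. We extend this observation to a relaxation that can be solved exactly.

A *run* on an arc $e$ is a continuous, piecewise linear function of time $\nu:[0,D]\to[0,\sqrt{w_e^{\max}}]$ with

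$$-b\le\nu'\le a,\qquad \int_0^D\nu(t)\,dt\ge\ell_e .$$

The relaxation is that the vehicle may cover more than the length of the arc. A run on a path is a continuous concatenation of runs on its arcs. Every profile with finite traveling time gives a run of that duration.

For $w,z\le w_e^{\max}$, let $\hat c_e(w,z)$ be the least duration of a run on $e$ from speed $\sqrt w$ to speed $\sqrt z$. The duration $D$ must be at least

$$D_0=\max\{(\sqrt z-\sqrt w)/a,\ (\sqrt w-\sqrt z)/b\}.$$

For $D\ge D_0$, the largest candidate is $\min\{\sqrt{w_e^{\max}},\sqrt w+at,\sqrt z+b(D-t)\}$, and its integral is strictly increasing in $D$. If (1) holds, the integral equals $\ell_e$ at $D=c_e(w,z)$, so $\hat c_e(w,z)=c_e(w,z)$. Otherwise it exceeds $\ell_e$ already at $D_0$, so $\hat c_e(w,z)=D_0$.

Let $W$ be the optimal profile of a path $P$. An occurrence of a node on $P$ is *tight* if it is the first or last one, or if $W$ there equals the squared speed limit of one of the two adjacent arcs. A *stretch* is the subpath between consecutive tight nodes.

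**Lemma 4.6** *Under uniform bounds:*

1. *every stretch contains an arc $e$, called its peak, such that $W$ has slope $2a$ on the part of the stretch before $e$ and slope $-2b$ on the part after $e$;*
2. *every run on $P$ that starts and ends at rest has duration at least $T(P)$.*

*Proof* By (2), $W$ is concave on each arc. At a node that is not tight, its slope cannot increase: otherwise, replacing $W$ near that node by a short chord would give a larger profile. So $W$ is concave on each stretch, with slopes in $\{2a,0,-2b\}$. A constant piece lies at the speed limit, so any node that it touches is tight. Hence the constant part, if present, lies in a single arc, which we take as the peak. If there is no constant part, we take an arc containing the maximum. This proves 1.

For 2, fix a stretch with peak $e$, and let $w,z$ be the values of $W$ at its ends. Let $D^*$ be the time spent on it by $W$, of which $t_1^*$ is spent before $e$ and $t_2^*$ after $e$. Define $D,t_1,t_2$ in the same way for the run $\nu$, and measure time from the beginning of the stretch. Since both ends are tight,

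$$\nu(t)\le\sqrt w+at,\qquad \nu(t)\le\sqrt z+b(D-t).$$

The run must cover the distances before and after $e$, so $t_1\ge t_1^*$ and $t_2\ge t_2^*$ by part 1. The speed corresponding to $W$ is

$$\nu^*(t)=\min\{\sqrt{w_e^{\max}},\ \sqrt w+at,\ \sqrt z+b(D^*-t)\}.$$

If $D<D^*$, then $\nu\le\nu^*$ on $[t_1,D-t_2]$, and

$$\ell_e\le\int_{t_1}^{D-t_2}\nu\,dt<\int_{t_1^*}^{D^*-t_2^*}\nu^*\,dt=\ell_e,$$

a contradiction. Summing $D\ge D^*$ over the stretches proves 2. □

**Theorem 4.2** *If all arcs have the same acceleration bound and the same deceleration bound, an optimal path can be found with $O(m^3)$ arithmetic operations, square roots and comparisons on real numbers. For data in $\{1,\dots,U\}$, a path $P$ with $T(P)\le(1+\epsilon)T^*$ can be found with $m^3\log^{O(1)}(nU/\epsilon)$ bit operations.*

*Proof* We build an auxiliary graph with $O(m)$ nodes: $(o,0)$, $(d,0)$, and the pairs $(v,w_e^{\max})$ in which $v$ is an end of $e$.

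For an auxiliary node $X$ and $i\in V$, let $f_X(i)$ be the smallest squared speed with which $i$ can be reached from $X$ by accelerating at rate $a$ throughout, within the speed limits. Paths without arcs are allowed. An arc $e$ maps a squared speed $f$ to $f+2a\ell_e$ if this is at most $w_e^{\max}$, and to $+\infty$ otherwise. This map is nondecreasing and never decreases its argument, so Dijkstra's algorithm computes $f_X$. Symmetrically, we compute the smallest squared speed $f'_X(i)$ at $i$ from which $X$ can be reached by braking at rate $b$ throughout.

Take auxiliary nodes $X=(v,w)$, $Y=(v',z)$ and an arc $e=(i,j)$ such that $f=f_X(i)$ and $f'=f'_Y(j)$ are at most $w_e^{\max}$. For each such triple, add an arc from $X$ to $Y$ with cost

$$\frac{\sqrt f-\sqrt w}{a}+\hat c_e(f,f')+\frac{\sqrt{f'}-\sqrt z}{b}. \tag{16}$$

Building this graph and finding a shortest path from $(o,0)$ to $(d,0)$ takes $O(m^3)$ operations. Let $\Theta$ be the cost of that path. Each auxiliary arc represents a run of duration (16). By Lemma 4.6, we obtain a path $P$ of $G$ with $T(P)\le\Theta$.

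Conversely, consider a stretch of an optimal path. Its ends, with their squared speeds, are auxiliary nodes $X,Y$. Let $e=(i,j)$ be its peak, and let $f_*,f'_*$ be the optimal squared speeds at the ends of $e$. Then $f=f_X(i)\le f_*$ and $f'=f'_Y(j)\le f'_*$. Adding an acceleration before the optimal run on $e$, and a deceleration after it, gives another run on $e$. Hence

$$\hat c_e(f,f')\le\frac{\sqrt{f_*}-\sqrt f}{a}+c_e(f_*,f'_*)+\frac{\sqrt{f'_*}-\sqrt{f'}}{b}.$$

So (16) is at most the time spent on the stretch. Summing over the stretches gives $\Theta\le T^*$, and $P$ is optimal.

For integer data, all finite values of $f_X$ and $f'_X$ are integers at most $U$ and are computed exactly. Each cost (16) is at least $1/U$ and has a closed form, so it can be rounded up within a factor $1+\epsilon$ in time $\tilde O(1)$. A shortest path for the rounded costs gives the second assertion. □

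**Remark 4.2** The exact algorithm compares sums of square roots. Whether such comparisons can be made in polynomial time on a Turing machine is a long-standing question [8], and we do not claim an exact polynomial algorithm in that model.

## 5 Conclusions

We have shown that BASP admits a deterministic FPTAS, with compressed output, whose running time is near-linear in the number of arcs and polylogarithmic in the magnitude of the integer data. With uniform acceleration and deceleration bounds, polynomially many real operations suffice for an exact solution. These are worst-case results: the constants of the scheme are large, and we have not tested it computationally. It remains open whether the factor $\epsilon^{-5}$ can be reduced while keeping near-linear time, and whether the dependence on $\log U$ can be removed.

## Appendix

### A Proof of Lemma 4.1

We adapt the construction by overlapping balls from [9, 12]. We include a proof because we need to cover paths with repeated nodes.

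For $X\subseteq V$, let $\operatorname{vol}(X)=\sum_{v\in X}(1+\deg_Hv)$, where the degree counts entering and leaving arcs. Set

$$M=\operatorname{vol}(V)=O(m),\qquad L=\lceil\log_2M\rceil,\qquad \beta=1+1/L,\qquad \Delta=\frac{\delta\tau}{2L^2+2}.$$

A sequence of sets *covers* a path if the successive nodes of the path can be assigned to sets containing them, with nondecreasing indices. We recursively define a sequence $\mathcal C(X)$ covering every path of the induced graph $H[X]$ with time at most $\Delta$.

The sequence $\mathcal C(\emptyset)$ is empty. For $X\ne\emptyset$, pick $s\in X$. Let $B_k^+$ and $B_k^-$ be the sets of nodes at distance at most $k\Delta$ from $s$ and to $s$, respectively, in $H[X]$ with arc lengths $t_e$. Call a pair $(\pm,k)$ with $0\le k<L^2$ *thin* if

$$\operatorname{vol}(B_{k+1}^\pm)\le\min\{\beta\operatorname{vol}(B_k^\pm),\ \tfrac34\operatorname{vol}(X)\}.$$

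We grow both families of balls by Dijkstra's algorithm, alternating elementary steps, and stop at the first thin pair. There are three cases.

- If we find $(+,k)$, we return $\mathcal C(X\setminus B_k^+)$ followed by $\mathcal C(B_{k+1}^+)$. A path of time at most $\Delta$ stays in $B_{k+1}^+$ from its first visit to $B_k^+$ onward, so it is covered.
- If we find $(-,k)$, we return $\mathcal C(B_{k+1}^-)$ followed by $\mathcal C(X\setminus B_k^-)$. The argument is symmetric, using the last visit to $B_k^-$.
- Suppose that there is no thin pair. Since $\beta^{L^2}\ge M$, for each sign some $k<L^2$ satisfies $\operatorname{vol}(B^\pm_{k+1})\le\beta\operatorname{vol}(B^\pm_k)$. Hence both $B^+_{L^2}$ and $B^-_{L^2}$ have volume greater than $\frac34\operatorname{vol}(X)$, and their intersection $K$ has volume greater than $\frac12\operatorname{vol}(X)$. We return
$$\mathcal C(X\setminus K),\quad B^+_{L^2+1}\cap B^-_{L^2+1},\quad \mathcal C(X\setminus K).$$
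Between its first and last visits to $K$, a path of time at most $\Delta$ stays in the middle set, so it is covered.

Clusters are created only in the third case, where we store the two shortest path trees. Any two nodes of the cluster are joined through $s$ in time at most $2(L^2+1)\Delta=\delta\tau$. This proves property 2.

To bound size and running time, charge a call $\operatorname{vol}(B^\pm_{k+1})$ in the first two cases, and $\operatorname{vol}(X)$ in the third. The charge bounds the volume of the cluster created. It also bounds the work of the call up to a factor $\tilde O(1)$, since the two searches alternate and $X\setminus B_k^\pm$ can be formed by deletions in place.

We claim that, if $x=\operatorname{vol}(X)<(4/3)^j$, the total charge for $\mathcal C(X)$ is at most $xj\beta^j$. We use induction on $x$, the case $x=0$ being trivial. In the first two cases, put $x'=\operatorname{vol}(B_k^\pm)$. The larger ball has volume at most $\beta x'$ and less than $(4/3)^{j-1}$, so the total charge is at most

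$$\beta x'+(x-x')j\beta^j+\beta x'(j-1)\beta^{j-1}\le xj\beta^j .$$

In the third case it is at most $x+2(x/2)(j-1)\beta^{j-1}\le xj\beta^j$. This proves the claim. For $X=V$ we can take $j=O(L)$, so the total charge is $O(M\log M)$.

Finally, concatenate $\tau/\Delta+1=O(L^2/\delta)$ repetitions of $\mathcal C(V)$. Property 1 and the running time follow. Split a path of time at most $\tau$ greedily into maximal subpaths of time at most $\Delta$, possibly without arcs, separated by single arcs. Each subpath together with the following separating arc has time greater than $\Delta$, so there are at most $\tau/\Delta+1$ subpaths. Cover each in its own repetition. Consecutive nodes receive the same index only within one subpath, where every arc has time at most $\Delta\le\delta\tau$. This proves property 3. □
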